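# Lattice Repairs for Condition-Free First-Order Branch and Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods are increasingly used to bound the nodes of branch-and-bound trees, but their cost depends on the conditioning of each relaxation. We show that safe bounds alone do not overcome this dependence: some binary programs that an exact solver closes at the root require exponentially many nodes or exponentially large dual iterates. We then show that one additional repair removes it. Given convex polynomial constraints of fixed degree on $n$ integer variables, with polynomially bounded integer coefficients and ranges, the repair either proves integer infeasibility or adds $n+1$ short integer equations. These equations keep every integer solution and give the relaxation a Lipschitz error bound with a polynomial constant. The repair uses only first-order steps, matrix products and rounding, on numbers of logarithmic length. Consequently, first-order branch and bound can prune every node that exact branch and bound prunes, with polynomially many iterations per node and no assumption on interior points or condition numbers. The guarantee extends to arbitrary rational linear constraints on mixed-integer variables.

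## 1 Introduction

Branch and bound (BnB) certifies optimality by solving many convex relaxations. First-order methods (FOMs) are attractive for this task because their iterations are cheap and run well on GPUs. Pivi, Liu and Lodi [1] recently showed how to extract safe lower and upper bounds from infeasible FOM iterates, and reported large speedups. We ask whether a solver built on low-accuracy iterates can always keep pace with one that solves its relaxations exactly.

We consider the problem

$$
\begin{aligned}
\mathrm{OPT}:=\min\quad & F(x,y)\\
\text{s.t.}\quad & h_l(x)\le 0,\quad l\in[m],\\
& c(x,y)\le 0,\\
& (x,y)\in[-M,M]^p,\quad x\in\mathbb Z^n .
\end{aligned}\tag{1}
$$

Each $h_l$ is a polynomial with integer coefficients, convex on $\mathbb R^n$, of degree at most a fixed $D\ge1$. A linear equation counts as two inequalities. The integer $M\ge2$ bounds $p$, $m$ and the absolute values of the coefficients. The functions $F$ and $c$ are convex, and are accessed through values and subgradients of norm at most $G$. The constraints $h_l$ are enforced exactly. The optional constraint $c$ is the maximum of all remaining constraints and is enforced to a tolerance.

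The convergence bound in [1] involves the distance to an optimal primal-dual pair, and its primal repair takes a feasible anchor as input. Bounding the total work therefore meets two obstacles: (1) a node may be so thin that it has no usable anchor and only enormous multipliers; (2) its equations may be exponentially ill-conditioned even when their coefficients are small.

Integrality removes both. A constraint that is nearly tight throughout a node can be rounded to linear equations satisfied by all integer solutions. Integer equations can in turn be replaced by short, well-conditioned integer equations with exactly the same solutions. We call the combination a *lattice repair*.

Our contributions are as follows.

1. We prove that every node can be discarded or strengthened, in its original variables, to a relaxation with a polynomial error-bound constant (Theorem 1). First-order solves of inverse-polynomial accuracy suffice to find the strengthening.
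2. We deduce that first-order BnB never needs to split a node that exact BnB would prune (Theorem 2). For linear constraints, this holds with continuous variables and binary-encoded data (Theorem 3).
3. We show that variable branching cannot replace the repair, and neither can polynomially many redundant inequalities (Propositions 1 and 2).

## 2 Related Works

**Safe Bounds for Pruning.** Safe bounds from inexact dual solutions were developed for mixed-integer linear programs in [2]. FOMs have recently been used for node bounds [1, 3] and for strong branching [4]. These works do not give a worst-case comparison with exact BnB. Cheng and Basu [5] show that tiny changes to branching scores or cuts can change tree size exponentially. Our Proposition 1 instead fixes an instance with constant coefficients and limits the size of the dual iterates.

**Conditioning of First-order Methods.** Linear convergence on linear programs is governed by Hoffman constants [6, 7], which can be exponential. Cole, Hertrich, Tao and Végh [8] obtain a bound polynomial in the circuit imbalance, which can also be exponential. Iterative refinement can produce subproblems with exponentially large solutions [9]. Xiong and Freund [10] obtain good conditioning through a change of variables built from a central-path Hessian. Theorem 1 keeps the variables, keeps the data short and integral, and needs no central point.

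**Implied Equations.** The closest earlier result is Chubanov's algorithm [11]; see also [12]. In strongly polynomial time, it solves $Ax=b$, $0\le x\le1$ or proves that there is no binary solution. Our outer loop follows his idea of turning nearly tight linear inequalities into equations. His method handles the equations by exact orthogonal projection, so it never needs to condition them. We condition them, treat nonlinear constraints, and obtain an error bound that any FOM can use. Facial reduction [13], including versions that exploit binary solutions [14], addresses the related qualitative problem of restoring Slater's condition.

**Exact Computation.** The ellipsoid method with lattice rounding already handles degenerate polyhedra in polynomial time, using high precision [15]. Our results concern the conditioning that can be achieved and the accuracy that is needed. Our treatment of equations combines the Newton–Schulz iteration [16], rounding of lattice coefficients [17], and exact division after a modular correction [18, 19].

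## 3 Preliminaries

### 3.1 Nodes and Their Relaxations

A node $\mathcal N$ restricts $x$ to a box with integer corners in $[-M,M]^n$. We count these bounds among the $h_l$ and write

$$
P:=\{x\in\mathbb R^n: h_l(x)\le0,\ l\in[m]\}.
$$

Let $p^\star_{\mathcal N}(\varepsilon)$ be the minimum of $F$ over $(x,y)\in[-M,M]^p$ with $x\in P$ and $c(x,y)\le\varepsilon$. It is $+\infty$ if there is no such point. Given an incumbent value $U$, *exact BnB* prunes $\mathcal N$ if $p^\star_{\mathcal N}(\varepsilon)\ge U$ and splits it otherwise. When $c$ is absent, $\varepsilon$ plays no role in this definition.

Unmarked norms are Euclidean or spectral. The exponent in $\mathrm{poly}(M)$ depends only on $D$. Put

$$
\hat x:=(x,1),\qquad d:=n+1,\qquad \mathcal X:=[-M-1,M+1]^n .
$$

Fix an integer $\Lambda=\mathrm{poly}(M)$ that bounds the diameter of $[-M-2,M+2]^n$ and also bounds $\|\hat x\|_1$, $|h_l(x)|$ and $\|\nabla h_l(x)\|$ on that box.

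### 3.2 First-order Subroutine

We use a standard accuracy certificate [20]. Proofs of all lemmas are in Appendix A.

**Lemma 1 (Certified Low-accuracy Solve).** *Let $\Phi=\max_{l\in I}\phi_l$ on a box with integer corners and diameter at most $R$. Suppose each $\phi_l$ is convex and its oracle returns subgradients of norm at most $G'$. Then $\lceil2(RG'/\eta)^2\rceil$ projected subgradient steps yield a point $\bar x$ and a probability vector $\lambda$ such that*

$$
\sum_{l\in I}\lambda_l\phi_l(x)\ge\Phi(\bar x)-\eta\qquad\text{for all $x$ in the box.}\tag{2}
$$

*The iterates can be kept on a grid of inverse-polynomial spacing.*

Any FOM that supplies (2) may be substituted.

### 3.3 Limits of Safe Bounds

For an objective $F(x)$, the method of [1] keeps a dual vector $\nu_l$ for each constraint set $\mathcal C_l$. By the Fenchel–Young inequality, its safe lower bounds satisfy

$$
LB\le F(x)+\sum_l\|\nu_l\|\operatorname{dist}(x,\mathcal C_l)\qquad\text{for all $x$ in the node box.}\tag{3}
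$$

For the violation-based bound of [1], we assume here that the auxiliary compact set contains the node box. The following propositions are proved in Appendix B.

**Proposition 1 (Branching Does Not Replace Accuracy).** *There is $\gamma>0$ such that, for all large $n$, some linear problem in $2n$ binary variables has the following properties.*

*(a) It has at most $n$ constraints, with integer coefficients of absolute value at most 3.*

*(b) Both $\mathrm{OPT}$ and the root relaxation value equal 0.*

*(c) At every node with at most $\gamma n$ fixed variables, a bound satisfying (3) with $\|\nu_1\|\le2^{\gamma n}$ is at most $-n/256$.*

On this instance, consider the Condat–Vũ iteration used in [1], with primal iterates in the unit cube and dual step $\tau$. The set $\mathcal C_1$ is a cone, so the dual update projects $\nu_1+\tau(2x^+-x)$ onto its polar. Each iteration therefore increases $\|\nu_1\|$ by at most $3\tau\sqrt n$. Averaging, restarts and warm starts do not increase the largest norm seen so far. Starting from $\nu=0$ with $\tau\le\mathrm{poly}(n)$, the solver needs $2^{\Omega(n)}$ work under every variable branching rule.

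**Proposition 2 (Redundant Inequalities Do Not Suffice).** *For every $k\ge2$ there is a polytope $P\subseteq[-1,1]^{O(k^2)}$, defined by $O(k^2)$ inequalities with data in $\{0,\pm1,\pm2\}$, with the following property. Take any description of $P$ by fewer than $e^{k/8}$ inequalities with unit normals. Some point of the cube violates each of them by at most $2^{-k}$, yet has distance at least $k^{-1/2}$ from $P$.*

A small, well-conditioned formulation in the original variables must therefore sometimes cut off fractional points.

## 4 Methodology

### 4.1 Rounding a Constraint to Equations

Let $h$ be one of the $h_l$, and homogenize it to degree $D$ in the variables $\hat x$. The $D$-th derivative of this form is a symmetric integer tensor $S_0$ with

$$
S_0[\hat x^{D}]=D!\,h(x).
$$

Here $S[u]$ denotes contraction of one index with $u$, and $S[u^j]$ denotes $j$ such contractions. Given an iterate $\bar x$, define

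$$
S_j:=\operatorname{round}\big(S_{j-1}[(\bar x,1)]\big),\qquad j=1,\dots,D,
$$

rounding entrywise with a fixed rule for ties. The *rounded equations* of $h$ at $\bar x$ are

$$
S_{j-1}[\hat x]=S_j,\qquad j=1,\dots,D.\tag{4}
$$

For $\bar x\in\mathcal X$, these are $\mathrm{poly}(M)$ linear equations in $x$ with integer coefficients of size $\mathrm{poly}(M)$. Every real solution of (4) satisfies $D!\,h(x)=S_D$. For $D=1$, the system is simply $h(x)=\operatorname{round}(h(\bar x))$.

### 4.2 Lattice Repair

Algorithm 1 searches for an anchor by minimizing the largest constraint value. A clearly positive minimum discards the node, and a clearly negative one yields an anchor. Otherwise, the dual weights identify a constraint that can be rounded. The parameter $\theta$ comes from Lemma 2 below.

> **Algorithm 1: Lattice Repair**
>
> **Input:** the node constraints $h_1,\dots,h_m$.
>
> 1. Set $h_0\equiv-1$, $I\leftarrow\{0,\dots,m\}$ and $W\leftarrow0\in\mathbb Z^{1\times d}$. Set $\eta:=\theta/(6(m+1))$ and $\rho:=8\Lambda^2/\theta$.
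> 2. Compute $E$ from $W$ by Algorithm 2.
> 3. Apply Lemma 1 on $\mathcal X$, with accuracy $\eta$, to $\Phi(x):=\max_{l\in I}\big(h_l(x)+\rho\|E\hat x\|_1\big)$. Obtain $\bar x$ and $\lambda$.
> 4. If $\Phi(\bar x)>\eta$, return EMPTY.
> 5. If $\Phi(\bar x)\le-\eta$, return $E$.
> 6. Choose $l\in I$ with the largest $\lambda_l$, and form (4) for $h_l$ at $\bar x$. If $S_D>0$, return EMPTY.
> 7. Append (4) to the system $W\hat x=0$, remove $l$ from $I$, and go to Line 2.

**Theorem 1.** *Algorithm 1 stops within $m+1$ rounds, after $\mathrm{poly}(M)$ operations on numbers of $O(\log M)$ bits. If it returns EMPTY, then $P\cap\mathbb Z^n=\emptyset$.*

*Otherwise it returns $E\in\mathbb Z^{d\times d}$, with entries of size $\mathrm{poly}(M)$, such that*

$$
Q:=\{x\in P:E\hat x=0\}
$$

*is nonempty and contains $P\cap\mathbb Z^n$. Moreover, for every $x\in\mathcal X$,*

$$
\operatorname{dist}(x,Q)\le H\,r(x),\qquad r(x):=\max_{l\in[m]}h_l(x)_++\|E\hat x\|_1,\tag{5}
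$$

*where $H:=4\Lambda^3/\eta=\mathrm{poly}(M)$.*

**Remark 1.** The constant $H$ is known in advance and is the same at every node. For linear constraints we may take $\theta=1/5$, so the solves need absolute accuracy only $1/(30(m+1))$. For nonlinear constraints, the original system may have no Lipschitz error bound at all. For example, $x_1\le0$ and $x_{i+1}^2\le x_i$ force $x=0$. Yet the point $x_i=t^{2^{n-i}}$ has violation $t^{2^{n-1}}$ and distance at least $t$ from the origin.

The proof rests on three further lemmas.

**Lemma 2 (Flat Constraints Round Correctly).** *There is $\theta\in(0,1/5]$, depending only on $\Lambda$ and $D$, with $1/\theta$ an integer of size $\mathrm{poly}(M)$, such that the following holds. If $\bar x\in\mathcal X$, $x^\circ\in\mathcal X\cap\mathbb Z^n$, and $|h|\le\theta$ on the segment $[x^\circ,\bar x]$, then $x^\circ$ satisfies (4).*

**Lemma 3 (Row-space Repair).** *Let $W\in\mathbb Z^{k\times d}$ and $\omega:=2+\sum_{i,j}|W_{ij}|$. Algorithm 2 returns $E\in\mathbb Z^{d\times d}$ with exactly the same row space as $W$. Its nonzero singular values lie in $[1,\mathrm{poly}(k,d,\omega)]$ and are within a factor 5 of each other. The algorithm uses $\mathrm{poly}(k,d,\log\omega)$ operations on numbers of $O(\log(kd\omega))$ bits.*

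**Lemma 4 (Projection onto the Equations).** *Suppose the nonzero singular values of $E$ are at least 1. Let $x\in\mathcal X$ satisfy $s:=\|E\hat x\|_1\le1/(2\Lambda)$. Then there is $x'$ with*

$$
E\hat x'=0,\qquad\|x'-x\|\le2\Lambda s\le1,\qquad h_l(x')\le h_l(x)+2\Lambda^2s\quad\text{for all }l.
$$

**Proof of Theorem 1.** Let $\mathcal A:=\{x:W\hat x=0\}$. By Lemma 3, after Line 2 this is also $\{x:E\hat x=0\}$. We maintain two invariants, both trivial initially:

- (i) $P\cap\mathbb Z^n\subseteq\mathcal A$.
- (ii) Every removed constraint satisfies $h_l\le0$ on all of $\mathcal A$.

Inequality (2) gives

$$
\sum_{i\in I}\lambda_ih_i(x)\ge\Phi(\bar x)-\eta\qquad\text{for all }x\in\mathcal A\cap\mathcal X.\tag{6}
$$

If $\Phi(\bar x)>\eta$, then (6) shows that $P\cap\mathcal A$ is empty. By (i), Line 4 is correct.

Suppose now that $\Phi(\bar x)\le\eta$. Since $0\in I$, we have $\|E(\bar x,1)\|_1\le(1+\eta)/\rho\le\theta/(4\Lambda^2)$. Lemma 4 and $\rho\ge2\Lambda^2$ give a point $a\in\mathcal A$ with

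$$
\|a-\bar x\|\le\frac{\theta}{2\Lambda},\qquad h_i(a)\le\Phi(\bar x)\quad\text{for all }i\in I.\tag{7}
$$

*The rounding step.* Suppose $-\eta<\Phi(\bar x)\le\eta$, and define the convex set

$$
\mathcal R:=\{x\in\mathcal A:h_i(x)\le\eta\text{ for all }i\in[m]\}.
$$

It contains $a$ by (7) and (ii), and it contains $P\cap\mathbb Z^n$ by (i). It lies in $\mathcal X$ because the node bounds are among the $h_i$.

For $x\in\mathcal R$, inequality (6) yields $\lambda_lh_l(x)\ge-3\eta$. Since $\lambda_l\ge1/(m+1)$,

$$
|h_l|\le3(m+1)\eta=\theta/2\qquad\text{on }\mathcal R.
$$

As $a\in\mathcal R$, this forces $l\ne0$, so the index 0 is never removed.

Let $x^\circ\in P\cap\mathbb Z^n$. Then $|h_l|\le\theta/2$ on $[x^\circ,a]$, and (7) gives $|h_l|\le\theta$ on $[x^\circ,\bar x]$. By Lemma 2, $x^\circ$ satisfies (4), so $S_D=D!\,h_l(x^\circ)\le0$. Thus Line 6 is correct and Line 7 preserves (i). On the new set $\mathcal A$ we have $h_l=S_D/D!\le0$, whether or not any integer solution exists. Hence (ii) is preserved too.

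*The error bound.* Suppose Line 5 returns. By (7) and (ii), we have $a\in Q$ and $h_i(a)\le-\eta$ for all $i\in I$.

Fix $x\in\mathcal X$. If $\|E\hat x\|_1>1/(2\Lambda)$, then $\operatorname{dist}(x,Q)\le\Lambda\le2\Lambda^2r(x)$. Otherwise, take $x'\in\mathcal A$ from Lemma 4. It satisfies $h_i(x')\le\delta:=2\Lambda^2r(x)$ for all $i$. As in Robinson's error bound [21] and the primal repair of [1], move toward the anchor:

$$
x'':=\frac{\eta x'+\delta a}{\eta+\delta}.
$$

Convexity gives $h_i(x'')\le0$ for $i\in I$, and (ii) covers the other constraints. Hence $x''\in Q$, and

$$
\|x''-x\|\le2\Lambda r(x)+\Lambda\delta/\eta\le H\,r(x).
$$

*The cost.* Every round that does not return removes an index of $[m]$, so there are at most $m+1$ rounds. The rows of $W$ come from (4) applied to original constraints, never from an earlier $E$. Their number and size therefore stay $\mathrm{poly}(M)$. By Lemma 3, so do the entries of $E$ and the subgradients of $\Phi$. Lemma 1 then needs $\mathrm{poly}(M)$ steps. On its grid, all values and subgradients are rationals with $O(\log M)$ bits. ∎

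### 4.3 Factorization-free Repair of Equations

The Newton–Schulz iteration $X\mapsto\frac12(3I-XX^\top)X$ moves nonzero singular values toward 1 using only matrix products. Rounding its iterates entrywise would change the row space and invalidate the equations. Algorithm 2 instead subtracts a short combination of the original rows, chosen to make the next division exact.

> **Algorithm 2: Row-space Repair**
>
> **Input:** $W\in\mathbb Z^{k\times d}$, with $\omega$ as in Lemma 3.
>
> 1. Set $T:=\lceil4d\log_2\omega\rceil$, $b:=50kT$ and $K:=b\omega$. Let $q_0,\dots,q_{T-1}$ be the first $T$ primes that are at least $b$.
> 2. Set $Y_0:=bI_k$ and $W_0:=bW$.
> 3. For $t=0,\dots,T-1$, compute
>    - $Z_t:=\operatorname{round}\big(\tfrac{q_t}{2}(3I_k-W_tW_t^\top/K^2)\big)$,
>    - $R_t:=Z_tY_t\bmod q_t$, with entries in $[0,q_t)$,
>    - $W_{t+1}:=(Z_tW_t-R_tW)/q_t$ and $Y_{t+1}:=(Z_tY_t-R_t)/q_t$.
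> 4. Return $E:=W_T^\top W_T$.

The matrices $Y_t$ may have long entries, but they are never formed. It suffices to store $Y_t$ modulo each of $q_t,\dots,q_{T-1}$. These residues can be updated because $q_t$ is invertible modulo every later prime.

### 4.4 Early Termination and Tree Size

Bound (5) makes $GH\,r(x)$ an exact penalty with a known weight. An infeasible iterate can therefore justify branching without any anchor being supplied.

> **Algorithm 3: Node Test**
>
> **Input:** a node $\mathcal N$, a finite incumbent value $U$ and a tolerance $\varepsilon>0$.
>
> 1. Run Algorithm 1. If it returns EMPTY, return PRUNE.
> 2. Apply Lemma 1 on $[-M,M]^p$, with accuracy $\varepsilon/2$, to
> $$\Psi(x,y):=\max\{F(x,y)-U+\varepsilon,\ c(x,y)\}+GH\,r(x).$$
> 3. If the resulting point has $\Psi(\bar x,\bar y)>\varepsilon/2$, return PRUNE. Otherwise return BRANCH.

**Theorem 2.** *Algorithm 3 uses $\mathrm{poly}(M)(1+G/\varepsilon)^2$ operations and oracle calls.*

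*(a) If it returns PRUNE, every feasible solution of (1) in $\mathcal N$ has value greater than $U-\varepsilon$.*

*(b) If it returns BRANCH, then $p^\star_{\mathcal N}(\varepsilon)<U$.*

*Consequently, for the same branching decisions and incumbent values, its tree is a subtree of the exact BnB tree.*

**Proof.** The cost follows from Theorem 1 and Lemma 1. Pruning in Line 1 is correct by Theorem 1.

If Line 3 prunes, then (2) gives $\Psi>0$ on the box. A feasible solution has $r(x)=0$ and $c(x,y)\le0$, so it must have $F(x,y)>U-\varepsilon$.

If Line 3 branches, let $x'$ be the point of $Q$ nearest to $\bar x$. By (5),

$$
\max\{F(x',\bar y)-U+\varepsilon,\ c(x',\bar y)\}\le\Psi(\bar x,\bar y)\le\varepsilon/2.
$$

Since $x'\in P$, this proves (b). The subtree claim follows by induction on depth. ∎

If BRANCH occurs when all integer variables are fixed, then $x'$ is the known fixed vector. The point $(x',\bar y)$ is feasible up to the tolerance on $c$ and improves the incumbent by at least $\varepsilon/2$. We update $U$ and repeat the test, so the search terminates.

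**Remark 2.** Suppose $y$ and $c$ are absent and $F$ is a polynomial of the same kind as the $h_l$. For an integer incumbent value $U$, add $F(x)-U+1\le0$ to the constraints. Algorithm 1 alone is then a node test. It certifies the exact optimum, with no tolerance, at cost $\mathrm{poly}(M)$ per node.

**Remark 3.** The repair also bounds the multipliers that enter the convergence theorem of [1]. Let $F(x)$ be convex and $G$-Lipschitz on $\mathcal X$, and let $x^\star$ minimize it over $Q$. By (5), $x^\star$ minimizes $F+GHr$ over $\mathcal X$, and it is an interior point of $\mathcal X$. Thus $0\in\partial F(x^\star)+GH\,\partial r(x^\star)$. The repaired relaxation therefore has Lagrange multipliers of absolute value at most $GH$.

### 4.5 Continuous Variables and Rational Data

Linear constraints need no tolerance even when they involve continuous variables or long coefficients. We supply the missing integrality by the usual binary expansion with carries. Rescale the variable box to the unit cube.

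**Theorem 3.** *Let $P=\{z\in[0,1]^p:Bz\le b\}$ have rational data of encoding length $L$. Let $F$ be convex on the cube, with oracle subgradients of norm at most $G$. One call to Algorithm 1 and one to Lemma 1 decide exactly whether $P$ is empty. If it is not, they give bounds*

$$
LB\le\min_PF\le UB=LB+\varepsilon.
$$

*The total cost is $\mathrm{poly}(L,1+G/\varepsilon)$. Algorithm 1 is called with $D=1$ and $M=\mathrm{poly}(L,\log(2+G/\varepsilon))$.*

**Proof.** Clear denominators. Let $\Delta:=2^J-1$ and $e:=\Delta b+|B|\mathbf1$, and put

$$
P_J:=\{z\in[0,1]^p:Bz\le e/\Delta\}.
$$

Standard size and sensitivity bounds [22, Chapter 10] give a polynomial $q$ with the following property. If a point of the cube has maximum violation $v$ of $Bz\le b$, then $v\ge2^{-q(L)}$ when $P$ is empty. Otherwise its distance to $P$ is at most $2^{q(L)}v$. We can therefore choose $J=\mathrm{poly}(L)+O(\log(2+G/\varepsilon))$ so that $P_J$ is empty if $P$ is, and otherwise lies within distance $\varepsilon/(2G)$ of $P$.

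Write $C:=[B\ \ I]=\sum_i2^iC_i$ and $e=\sum_t2^te_t$, with digits in $\{0,\pm1\}$. Represent $w=(u,s)$ as $\sum_j2^jw_j$ with digit variables in $[0,1]$. Give $u$ exactly $J$ digits. Give $s$ enough digits to exceed every entry of $e-Bu$ for $u\in[0,\Delta]^p$. Define

$$
v_t:=\sum_{i+j=t}C_iw_j-e_t,
$$

so that $\sum_t2^tv_t=Cw-e$. Let $t^\ast$ exceed every index $t$ that occurs. Let $\bar\kappa$ be an integer bounding all entries of all $v_t$ in absolute value. Both can be taken polynomial in $L$ and $J$. Introduce carry vectors with

$$
\kappa_t+v_t=2\kappa_{t+1}\quad(0\le t<t^\ast),\qquad\kappa_0=\kappa_{t^\ast}=0,\qquad\|\kappa_t\|_\infty\le\bar\kappa.\tag{8}
$$

Let $\pi$ map the digits and carries to $u/\Delta$. This linear map has norm at most 1 and sends their box into the unit cube.

Every real solution of (8) satisfies $Cw=e$ by telescoping, so its image lies in $P_J$. Conversely, take $z\in P$. The vector $\Delta z$ is a convex combination of its coordinatewise roundings $u$, each of which satisfies $Bu\le e$. Expand $(u,e-Bu)$ in binary and set

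$$
\kappa_t=\sum_{j<t}2^{j-t}v_j=-\sum_{j\ge t}2^{j-t}v_j.
$$

The first expression is bounded by $\bar\kappa$, and the second is integral. So each such $u/\Delta$ is the image of an integer solution of (8).

Apply Algorithm 1 to (8) and the digit bounds. If it returns EMPTY, then $P$ is empty. Otherwise $Q$ is nonempty and convex, and

$$
P\subseteq\pi(Q)\subseteq P_J.
$$

Thus $P_J$, and hence $P$, is nonempty. By (5), the minimum of $F\circ\pi+GHr$ over the box of digits and carries equals $\min_QF\circ\pi$. This number lies in $[\min_PF-\varepsilon/2,\ \min_PF]$. Let $\bar\Psi$ be the value found by Lemma 1 at accuracy $\varepsilon/2$. Then $LB:=\bar\Psi-\varepsilon/2$ and $UB:=\bar\Psi+\varepsilon/2$ are valid. ∎

Pruning when $P$ is empty or $LB\ge U-\varepsilon$ again gives a subtree of the exact tree. For a rational linear objective, adding the row $F\le U$ decides exactly whether the node value exceeds $U$, at cost polynomial in the encoding length.

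## 5 Conclusion

Safe bounds make first-order BnB correct, but they can leave it exponentially behind exact BnB. The lattice repair closes this gap: every node can be discarded or made polynomially well-conditioned without losing an integer solution.

The guarantees are theoretical, and we have not implemented the method. Its polynomial factors are large, and the added equations may be dense. The tree comparison holds branching decisions fixed, so it does not reproduce rules that inspect an exact relaxed optimum. Nonlinear constraints on continuous variables still carry a tolerance. Whether a sparse repair can give the same guarantees remains open.

## References

1. F. Pivi, J. Liu, A. Lodi. First-order primal-dual repairs for scalable branch and bound. arXiv:2610.26509, 2026.
2. A. Neumaier, O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Math. Program.*, 2004.
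3. J. Liu, A. Lodi, S. Shafiee. GPU-friendly and linearly convergent first-order methods for certifying optimal $k$-sparse GLMs. arXiv:2603.01306, 2026.
4. N. Blin, S. Gualandi, C. Maes, A. Lodi, B. Stellato. Batched first-order methods for parallel LP solving in MIP. arXiv:2601.21990, 2026.
5. H. Cheng, A. Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.
6. A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Natl. Bur. Stand.*, 1952.
7. D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. *Math. Program.*, 2023.
8. R. Cole, C. Hertrich, Y. Tao, L. A. Végh. A first order method for linear programming parameterized by circuit imbalance. arXiv:2311.01959, 2023.
9. H. Graven, G. Nannicini. Solution size growth as an obstacle to iterative refinement for linear optimization. arXiv:2611.11419, 2026.
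10. Z. Xiong, R. M. Freund. The role of level-set geometry on the performance of PDHG for conic linear optimization. Preprint, 2024.
11. S. Chubanov. A strongly polynomial algorithm for linear systems having a binary solution. *Math. Program.*, 2012.
12. A. Basu, J. De Loera, M. Junod. On Chubanov's method for linear programming. arXiv:1204.2031, 2012.
13. J. M. Borwein, H. Wolkowicz. Regularizing the abstract convex program. *J. Math. Anal. Appl.*, 1981.
14. H. Hu, B. Yang. Affine facial reduction for semidefinite relaxations of binary and mixed-binary optimization problems. arXiv:2402.11796, 2024.
15. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
16. Å. Björck, C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. *SIAM J. Numer. Anal.*, 1971.
17. L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. *Combinatorica*, 1986.
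18. J. D. Dixon. Exact solution of linear equations using $p$-adic expansions. *Numer. Math.*, 1982.
19. P. L. Montgomery. Modular multiplication without trial division. *Math. Comp.*, 1985.
20. A. Nemirovski, S. Onn, U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.
21. S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM J. Control*, 1975.
22. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
23. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR Izv.*, 1977.

## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

Let the box have dimension $p$. Use step size $\alpha=\eta/(2G'^2)$. After each projection, round to the grid $\delta\mathbb Z^p$, where $1/\delta$ is an integer and $\delta\le\eta\alpha/(2Rp)$. Rounding stays in the box and changes the squared distance to any point of the box by at most $R\delta p$.

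At the iterate $x_t$, let $l_t$ attain the maximum and let $g_t$ be a subgradient of $\phi_{l_t}$. For every $x$ in the box,

$$
\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\alpha\langle g_t,x_t-x\rangle+\alpha^2G'^2+R\delta p.
$$

Summing over $T\ge2(RG'/\eta)^2$ steps gives

$$
\frac1T\sum_t\big(\Phi(x_t)-\phi_{l_t}(x)\big)\le\frac1T\sum_t\langle g_t,x_t-x\rangle\le\frac{R^2}{2\alpha T}+\frac\eta4+\frac\eta4\le\eta.
$$

Let $\bar x$ be the best iterate, and let $\lambda_l$ be the fraction of steps with $l_t=l$. ∎

### A.2 Proof of Lemma 2

Below, $C_D$, $C_D'$ and $C_D''$ depend only on $D$. Put $v:=\bar x-x^\circ$. The polynomial $t\mapsto h(x^\circ+tv)$ is bounded in absolute value by $\theta$ on $[0,1]$. Lagrange interpolation at $0,1/D,\dots,1$ bounds it by $C_D\theta|t|^D$ for $|t|\ge1$.

Take $t=\pm\theta^{-1/D}$ and $z\in[-1,1]^n$. Convexity on $\mathbb R^n$ gives

$$
C_D\ge h(x^\circ+tv)\ge h(z)+\langle\nabla h(z),x^\circ-z\rangle+t\,\partial_vh(z).
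$$

Using both signs of $t$,

$$
|\partial_vh(z)|\le\xi:=(C_D+2\Lambda^2)\theta^{1/D}\qquad\text{on }[-1,1]^n.
$$

Each monomial of $\partial_vh$ involves at most $D-1$ variables. Set the other variables to zero. Equivalence of norms on polynomials of degree at most $D-1$ in $D-1$ variables then bounds its coefficient by $C_D'\xi$.

Let $V:=S_0[(v,0)]$. Differentiating $S_0[\hat z^D]=D!\,h(z)$ gives $V[\hat z^{D-1}]=(D-1)!\,\partial_vh(z)$. Each entry of $V$ is therefore a coefficient of $\partial_vh$ multiplied by at most $(D-1)!$. A contraction with $\hat x^\circ$ multiplies the largest absolute entry by at most $\Lambda$. Hence, for $1\le j\le D$, all entries of $V[(\hat x^\circ)^{j-1}]$ have absolute value at most

$$
C_D''\Lambda^{D+1}\theta^{1/D}.
$$

Choose an integer $1/\theta=O(\Lambda^{D(D+1)})$, at least 5, that makes this less than $1/2$.

Suppose inductively that $S_{j-1}=S_0[(\hat x^\circ)^{j-1}]$. By symmetry,

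$$
S_{j-1}[(\bar x,1)]=S_0[(\hat x^\circ)^j]+V[(\hat x^\circ)^{j-1}].
$$

The first term is integral, and rounding removes the second. Thus $S_j=S_0[(\hat x^\circ)^j]=S_{j-1}[\hat x^\circ]$, which proves (4). For $D=1$ we have $|V|=|h(\bar x)-h(x^\circ)|\le2\theta$, so $\theta=1/5$ suffices. ∎

### A.3 Proof of Lemma 3

The case $W=0$ is trivial. By induction, $Y_t$ is integral and $W_t=Y_tW$. So all divisions are exact, and the rows of $W_t$ lie in the row space $\mathcal V$ of $W$.

Put

$$
X_t:=W_t/K,\qquad A_t:=\tfrac12(3I-X_tX_t^\top),\qquad\mu:=k/b=1/(50T).
$$

Since $W/K=X_0/b$,

$$
X_{t+1}=A_tX_t+\Big(\frac{Z_t}{q_t}-A_t\Big)X_t-\frac{R_t}{q_tb}X_0.
$$

The two $k\times k$ error factors have entries of absolute value at most $1/b$, and hence norm at most $\mu$. The singular values of $A_tX_t$ are $\varphi(\sigma):=\sigma(3-\sigma^2)/2$, where $\sigma$ ranges over those of $X_t$, provided $\|X_t\|\le\sqrt3$. Note that $0\le\varphi\le1$ on $[0,\sqrt3]$.

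*Stability.* We claim that for $t\le T$ and all $v$,

$$
\|X_t\|\le1+4\mu,\qquad\|X_tv\|\ge(1-8\mu)^t\|X_0v\|\ge\tfrac12\|X_0v\|.\tag{9}
$$

This holds for $t=0$, because $X_0=W/\omega$. If it holds at $t$, then

$$
\|X_{t+1}v-A_tX_tv\|\le3\mu\|X_tv\|,\qquad A_t\succeq(1-5\mu)I.\tag{10}
$$

Therefore $\|X_{t+1}\|\le1+3\mu(1+4\mu)\le1+4\mu$ and $\|X_{t+1}v\|\ge(1-8\mu)\|X_tv\|$. This proves (9). In particular, every $W_t$ has row space exactly $\mathcal V$.

*Growth.* Let $s_t$ be the least singular value of $X_t$ on $\mathcal V$. From (10),

$$
\|X_{t+1}v\|\ge(1-4\mu)\|A_tX_tv\|.
$$

On $[0,1.1]$ we have $\varphi(\sigma)\ge\frac{11}8\min\{\sigma,\frac12\}$. Since $\mu\le1/50$,

$$
s_{t+1}\ge\tfrac54\min\{s_t,\tfrac12\}.
$$

Let $\varrho$ be the rank of $W$. By Cauchy–Binet, the product of its squared nonzero singular values is the sum of its squared $\varrho\times\varrho$ minors. This is a positive integer, so $s_0\ge\omega^{-d}$. As $(5/4)^T\ge\omega^d$, we obtain $s_T\ge1/2$.

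The nonzero singular values of $E=K^2X_T^\top X_T$ thus lie in $[K^2/4,\ 1.21K^2]$, and $K\ge2$.

*Cost.* Chebyshev's estimates bound the primes by $\mathrm{poly}(k,T)$. By (9), the entries of $W_t$ are at most $1.1K$ in absolute value, and those of $Z_t$ are at most $2q_t$. Maintaining the residues of $Y_t$ takes $O(T^2)$ modular matrix products in total. ∎

### A.4 Proof of Lemma 4

Let $(u,u_0)$ be the orthogonal projection of $\hat x$ onto the row space of $E$. Its norm is at most $\|E\hat x\|\le s\le1/2$. The point $x':=(x-u)/(1-u_0)$ satisfies $E\hat x'=0$, and

$$
\|x'-x\|=\frac{\|u_0x-u\|}{1-u_0}\le2s\|\hat x\|\le2\Lambda s\le1.
$$

Both points lie in $[-M-2,M+2]^n$, where every $h_l$ is $\Lambda$-Lipschitz. ∎

## Appendix B: Proofs of the Propositions

### B.1 Proof of Proposition 1

Let $k=\lfloor n/1000\rfloor$. We first find a Kashin-type matrix [23], namely $\Gamma\in\{\pm1\}^{k\times n}$ with

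$$
\|\Gamma\|\le5\sqrt n,\qquad\|\Gamma^\top u\|_1\ge n/32\quad\text{for all unit vectors }u.\tag{11}
$$

Choose its entries independently and uniformly. Hoeffding's inequality on $1/4$-nets of the two unit spheres shows that the first bound fails with probability at most $2\cdot9^{n+k}e^{-25n/8}$.

For a fixed unit vector $u$, the Paley–Zygmund inequality shows that each coordinate of $\Gamma^\top u$ has absolute value at least $1/2$ with probability at least $3/16$. Hence $\|\Gamma^\top u\|_1\ge n/16$, except with probability $e^{-n/128}$. Take a union bound over a $1/160$-net of size at most $321^k$. Given the first bound, passing from the net to the sphere loses at most $n/32$. Both failure probabilities tend to zero, which proves (11) for large $n$.

Use binary vectors $x,x'\in\{0,1\}^n$, and abbreviate $w:=\Gamma(x-x')$. The instance is

$$
\min\ -w_k\qquad\text{s.t.}\qquad w_1\le0,\qquad w_{i+1}\le2w_i\quad(i<k).
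$$

The constraints imply $w_k\le0$, and $x=x'=0$ is feasible. This proves (a) and (b).

Let $\gamma:=640^{-2}$, and consider a node with at most $\gamma n$ fixed variables. Let $\mathcal F$ be the set of indices $j$ for which $x_j$ or $x_j'$ is fixed. For every unit vector $u$,

$$
\|(\Gamma^\top u)_{\mathcal F}\|_1\le5\sqrt\gamma\,n=n/128.
$$

The maximum of $\langle u,w\rangle$ over the node box is therefore at least $n/32-2n/128=n/64$. By separation, the image of that box under $w$ contains the ball of radius $n/64$ about the origin.

In particular, some point of the box has $w_i=(n/128)2^{i-k}$ for all $i$. Its objective value is $-n/128$. It violates only the first constraint, and its distance to that halfspace is at most $(n/128)2^{1-k}$. For large $n$ we have $\|\nu_1\|\le2^{\gamma n}\le2^{k-2}$. Inequality (3) now gives $LB\le-n/256$. ∎

### B.2 Proof of Proposition 2

Use variables $t_j$, $z_{ij}$ and $s_i$ in $[-1,1]$, for $i\in[k]$ and $0\le j\le k$. Define $P$ by

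$$
t_j=2t_{j+1},\quad z_{ij}=2z_{i,j+1}\quad(j<k),\qquad-s_i\le z_{ik}\le s_i,\qquad\sum_is_i\le t_k.
$$

Every point of $P$ satisfies $\sum_i|z_{i0}|\le1$.

For $u\in\mathbb R^k$, let $\zeta(u)$ be the point with $t_j=2^{-j}$, $z_{ij}=2^{-j}u_i$ and $s=0$. If $\|u\|_1\le1$, then changing $s_i$ to $2^{-k}|u_i|$ makes it feasible. So $\zeta(u)$ is within distance $2^{-k}$ of $P$.

Take an inequality with unit normal that is valid for $P$. Its signed violation at $\zeta(u)$ is an affine function $\langle a,u\rangle-\beta$. This function is at most $2^{-k}$ on the $\ell_1$ ball, so $\|a\|_\infty-\beta\le2^{-k}$.

Now let $u=2\sigma/k$ for a uniformly random sign vector $\sigma$. A violation above $2^{-k}$ requires $\langle a,\sigma\rangle>\frac k2\|a\|_\infty$. By Hoeffding's inequality, this has probability at most $e^{-k/8}$. With fewer than $e^{k/8}$ inequalities, some $\sigma$ therefore violates each by at most $2^{-k}$. The point $\zeta(u)$ lies in the cube, and $\|u\|_1=2$ gives $\operatorname{dist}(\zeta(u),P)\ge k^{-1/2}$. ∎
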